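# Beyond Ironing: Revenue Maximization in Transportation Networks with Dynamic Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to price trips and route vehicles when demand curves are arbitrary and change over time, in the model of Bhawalkar, Kollias and Purohit (APPROX 2021). There are $n$ locations, $k$ identical vehicles that may start anywhere, and a horizon $T$, with $k$ and $T$ polynomial in $n$. Passengers do not wait. When prices may depend on the departure time, those authors obtain an $O(\log n)$-approximation. The standard technique of ironing, which replaces each revenue function by its concave envelope, gives a factor of 2, and this factor is tight for that technique.

We give a deterministic $5/3$-approximation, even for asymmetric travel times. It earns at least $3/5$ of the value of the ironed relaxation, and in the worst case no solution earns more than $2/3$ of that value. The main tool is a structural result: every flow in an acyclic network has a value-preserving random perturbation whose relative variance is the same, up to a factor of 2, on all flow-carrying arcs outside a single path. We also show that the problem is APX-hard. Finally, we determine the approximability of the version in which each trip keeps one price for the whole horizon. The best possible ratio is $\Theta(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, already for one vehicle and symmetric distances.

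**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Pricing, network flows, ironing, local search, hardness of approximation

## 1 Introduction

The revenue of a trip need not have diminishing returns in the number of vehicles that serve it. Suppose that a few passengers will pay a high fare and many will pay a low one. The first vehicles are then valuable, the next ones add nothing, and further ones become valuable again once it pays to cut the fare. Work on ride-sharing usually either assumes this phenomenon away or *irons* it out, by optimizing the concave envelope of each revenue function.

In a large market, the envelope can be attained by quoting random prices to otherwise identical passengers [8]. An operator who posts one price per departure may receive only half of it [5]. For a single trip with a prescribed supply, this loss cannot be avoided. In a network, however, the operator also chooses the supplies. This raises the question:

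*Can routing decisions recover the revenue that is lost to ironing?*

We study this question in the TRANSPORTATION NETWORK PRICING model with dynamic demands of Bhawalkar, Kollias and Purohit [5, Section 7]. A trip loses to ironing when its supply lies between two more efficient levels, so we would like to move that supply up or down. The difficulty is that flow conservation ties together supplies of very different sizes. A change that barely affects one trip can empty or flood another, and these effects can accumulate over a long horizon.

### 1.1 Our Contributions

All our results concern identical vehicles whose starting locations are chosen by the operator, with polynomially bounded fleet size and horizon.

In Section 3 we examine ironing when prices may depend on time. Its approximation ratio is exactly 2, and on some instances no solution earns much more than $2/3$ of the ironed optimum.

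In Section 4 we prove our main result, a deterministic polynomial-time algorithm that earns $3/5$ of the ironed optimum and is therefore a $5/3$-approximation (Theorem 7). It is a local search whose moves shift vehicles from the routes through one trip to the routes through another. The analysis rests on Lemma 4, which shows that some mixture of these moves perturbs all supplies outside one route by comparable relative amounts. The bound does not depend on the size or depth of the network.

In Section 5 we show that the problem is APX-hard.

In Section 6 we turn to *flat fares*, where demands vary over time but each trip has a single price, as in the static model of [5]. Charging the same price on every trip gives an $O(\log n)$-approximation. We prove that this is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ (Theorem 9).

We do not determine the exact worst-case fraction between $3/5$ and $2/3$. We also leave open whether the factor 2 can be improved when each vehicle has its own prescribed starting location.

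### 1.2 Related Work

Bhawalkar et al. [5] obtain an $O(\log n)$-approximation for dynamic demands by a reduction to directed orienteering, for which Zhao and Xiao [20] have since given a constant factor. Zhao, Chen, Zhang and Zhou [21] study a closely related model with prescribed starting locations and driving costs. They prove NP-hardness, solve the concave case by minimum cost flow, and propose ironing for the general case. In our model, their approach and the pointwise bound of [5, Claim 9] yield a factor of 2, the best previous guarantee that we know of.

Ironing originates with Myerson [18]. Chen, Shen, Tang and Zuo [8] use it to compute optimal randomized prices for non-atomic demand. Other work treats welfare and driver incentives [17], stationary spatial pricing [6], and stochastic systems with concave rewards [4, 10].

Our algorithm is a non-oblivious local search [12, 16]. Like pipage rounding [1], it exploits convexity along a direction that can be followed either way. The first-hit argument in Lemma 4 is a vector-valued form of the classical maximum principle for Markov chains [15]. For flat fares, the upper bound is the standard single-price argument [13]. The lower bound uses geometric price levels, as do other hardness results for pricing [7, 9], and list decoding of a two-prover game in the style of [14].

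## 2 Model and Preliminaries

There is a set $V$ of $n$ locations. Each trip $e\in V\times V$ has a positive integer length $l_e$. Loops have length 1, which lets a vehicle wait. Each of the $k$ vehicles starts at a location of our choice at time 0 and makes consecutive trips that end by time $T$. As in [5], $k$ and $T$ are polynomial in $n$.

For each trip $e$ and integer time $t$ we are given the values of the passengers who want to depart exactly then. Let $d_e(q,t)$ count those with value at least $q$. If $j$ vehicles make this departure at price $q$, it earns $q\min\{j,d_e(q,t)\}$. We maximize total earnings. Until Section 6, every departure has its own price, so its *revenue function* is

$$r(j)=\max_q\; q\min\{j,d_e(q,t)\},\qquad j=0,\dots,k.$$

This function is *admissible*: $r(0)=0$, $r$ is non-decreasing, and $r(j)/j$ is non-increasing. We extend admissible functions to $[0,k]$ by linear interpolation, which preserves these properties. In particular,

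$$r(z)\ \ge\ r(j)\min\{z/j,\,1\}\qquad (0\le z\le k,\ 1\le j\le k). \tag{1}$$

▶ **Definition 1.** *In FLOW PRICING we are given an acyclic digraph with a source, a sink and $m$ arcs, and a table of an admissible function $r_a$ for each arc $a$. A* flow *is a nonnegative source–sink flow of value $k$. We seek an integral flow $f$ maximizing $R(f)=\sum_a r_a(f_a)$.*

Our problem is a special case. Create a node $(v,t)$ for each location and time, and an arc for each departure. Join the source to every node $(v,0)$ and every node to the sink by arcs with no revenue. Integral flows then decompose into $k$ vehicle schedules.

We call a source–sink path a *route* and delete all arcs that lie on no route. Let $\hat r_a$ be the least concave majorant of $r_a$ on $[0,k]$. Define

$$\hat R=\max_{f}\sum_a\hat r_a(f_a),\qquad R_0=\max_{\text{routes }P}\ \sum_{a\in P}r_a(k).$$

The *ironed optimum* $\hat R$ is an upper bound on the optimal revenue, and minimum cost flow finds an integral flow $x$ attaining it. The value $R_0$ is the best revenue obtainable by sending the entire fleet along one route, which is a longest path computation. Note that $r_a(k)\le R_0$ for all $a$. We assume $R_0>0$.

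▶ **Observation 2.** *Given a flow $f$ and a positive integer $M$, we can efficiently round each $f_a$ up or down to a multiple of $1/M$ so that the result is a flow. For $M=1$ we can do so without decreasing $R$.*

**Proof.** Flow polytopes with integer bounds are integral, and $R$ is affine on the box $\prod_a[\lfloor f_a\rfloor,\lceil f_a\rceil]$. ◀

## 3 The Limits of Ironing

The *ironing algorithm* outputs $x$. Since $\hat r_a\le 2r_a$ at integers [5, Claim 9], it is a 2-approximation. The next example shows that this ratio is tight, and that it cannot be brought below $3/2$ by any comparison with $\hat R$.

▶ **Theorem 3.** *For every $\varepsilon>0$ there is an instance on which the ironing algorithm earns at most $1/2+\varepsilon$ times the optimum, and an instance whose optimum is at most $(2/3+\varepsilon)\hat R$.*

**Proof.** Take $T=2$, $k=N^2$, and $N$ lanes that are too far apart for a vehicle to visit two of them. Each lane consists of two consecutive unit trips. The first has $N$ passengers of value $\theta>0$ at time 0. The second has one passenger of value $N$ and $k-1$ passengers of value 1 at time 1. A lane with $z\ge1$ vehicles can earn

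$$\theta\min\{z,N\}+\max\{z,N\}.$$

The envelope of the second term is $N+(z-1)N/(N+1)$ on $[1,k]$. Hence every ironed optimum puts $N$ vehicles in each lane, and $\hat R=(2+\theta-o(1))N^2$.

For $\theta=1/N$, this solution earns $(1+o(1))N^2$. Putting one vehicle in each of $N-1$ lanes and all others in the last lane earns $(2-o(1))N^2$. For $\theta=1$, a lane with $z$ vehicles earns at most $z+N$, so the optimum is at most $2N^2$. ◀

## 4 Beating Ironing by Local Search

The algorithm starts from $x$ and has three ingredients.

**Exchange moves.** For two arcs that no flow-carrying route contains together, we shift flow from the routes through one to the routes through the other. We show that a mixture of these moves has a nearly uniform relative effect.

**Smoothed revenue functions.** We replace each $r_a$ by a smooth function $U_a$ with $U_a(x_a)\ge0.621\,\hat r_a(x_a)$. This function may overestimate the true revenue, but only where it is convex, and by an amount that its second derivative controls.

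**Local search.** We apply exchange moves while they improve $\sum_aU_a(f_a)$. At a local optimum, the second-order conditions show that the overestimates are offset by underestimates, except on one route. That route is accounted for by $R_0$.

### 4.1 Exchange Moves

Fix a flow $f$. In this subsection we consider only arcs with $f_a>0$. Write $a\preceq b$ if $a=b$ or some route of such arcs uses $a$ before $b$. This is a partial order. Let $\Pi$ be the set of incomparable pairs, each listed in one arbitrary order.

Draw a random route $P$ by starting at the source and choosing each next arc with probability proportional to its flow. Then $\Pr[a\in P]=f_a/k$. Conditioned on $a\in P$, the parts of $P$ before and after $a$ are independent. Let $p(b\mid a)=\Pr[b\in P\mid a\in P]$. These probabilities are computable by dynamic programming and satisfy $f_a\,p(b\mid a)=f_b\,p(a\mid b)$.

For $\pi=(b,b')\in\Pi$, put $f_\pi=\min\{f_b,f_{b'}\}$ and define

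$$g^\pi_a=f_\pi\big(p(a\mid b)-p(a\mid b')\big).$$

Both $p(\cdot\mid b)$ and $p(\cdot\mid b')$ send one unit from the source to the sink, so $g^\pi$ is conserved at every node. Its relative effect on $a$ is

$$y^\pi_a=\frac{g^\pi_a}{f_a}=\frac{f_\pi}{f_b}\,p(b\mid a)-\frac{f_\pi}{f_{b'}}\,p(b'\mid a)\ \in[-1,1]. \tag{2}$$

Thus $f\pm\eta g^\pi$ is a flow for every $0\le\eta\le1$.

▶ **Lemma 4.** *There are weights $w\in[0,1]^\Pi$ such that the numbers $\sigma_a=\sum_{\pi}w_\pi (y_a^\pi)^2$ are all at most 2, and the arcs with $\sigma_a<1$ lie on a single route.*

**Proof.** If $\Pi$ is empty, all arcs lie on one route and there is nothing to prove. Otherwise, regard $\sigma_a$ as a function of $w$ and define

$$F(w)_\pi=\max\big\{0,\ w_\pi+1-\max\{\sigma_b,\sigma_{b'}\}\big\},\qquad \pi=(b,b').$$

Since $p(b\mid b')=p(b'\mid b)=0$, the arc of $\pi$ with the smaller flow has $|y^\pi|=1$. Hence $\max\{\sigma_b,\sigma_{b'}\}\ge w_\pi$, and $F$ maps $[0,1]^\Pi$ continuously to itself. By Brouwer's theorem it has a fixed point $w$. At this point,

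$$\max\{\sigma_b,\sigma_{b'}\}\ge1\ \text{ for all }\pi=(b,b')\in\Pi,\quad\text{with equality if }w_\pi>0.$$

The arcs with $\sigma_a<1$ are therefore pairwise comparable, and so they lie on one route.

Let $S$ be the set of arcs that belong to a pair of positive weight. We have $\sigma_b\le1$ for $b\in S$, and it remains to bound $\sigma_a$ for $a\notin S$.

For $b\in S$ define a vector $\xi_b\in\mathbb R^\Pi$. Its coordinate $\pi$ is $\sqrt{w_\pi}f_\pi/f_b$ if $b$ is the first arc of $\pi$, the negative of this if $b$ is the second, and zero otherwise. For every arc $a$ let

$$Z_a=\sum_{b\in S}p(b\mid a)\,\xi_b,\qquad Z_a^+=\sum_{b\in S:\ b\succeq a}p(b\mid a)\,\xi_b,\qquad Z_a^-=\sum_{b\in S:\ b\preceq a}p(b\mid a)\,\xi_b .$$

By (2), $\sigma_a=\|Z_a\|_2^2$. The two arcs $b,b'$ of a pair never satisfy $b\preceq a\preceq b'$, and an arc incomparable with $a$ contributes nothing to $Z_a$. This has two consequences.

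1. Each coordinate of $Z_a^+$ or $Z_a^-$ is either zero or equal to that coordinate of $Z_a$. In particular, $\|Z_b^+\|_2\le1$ and $\|Z_b^-\|_2\le1$ for $b\in S$.
2. For $a\notin S$, we have $Z_a=Z_a^++Z_a^-$, and the two summands have disjoint supports.

Fix $a\notin S$ and condition on $a\in P$. The vector $Z_a^+$ is the expected sum of $\xi_b$ over the arcs $b\in S$ that $P$ visits after $a$. Let $\gamma_b$ be the probability that $b$ is the first such arc. This event depends only on the part of $P$ up to $b$, so the Markov property gives

$$Z_a^+=\sum_{b\in S}\gamma_b\,Z_b^+,\qquad \sum_{b\in S}\gamma_b\le1.$$

Thus $\|Z_a^+\|_2\le1$. Conditioning instead on the last arc of $S$ before $a$ gives $\|Z_a^-\|_2\le1$. We conclude that $\sigma_a=\|Z_a^+\|_2^2+\|Z_a^-\|_2^2\le2$. ◀

If we choose $\pi$ with probability proportional to $w_\pi$ and add $g^\pi$ with a random sign, the relative variance of arc $a$ is proportional to $\sigma_a$. The weights appear only in the analysis, so the algorithm never computes a fixed point.

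### 4.2 Smoothed Revenue Functions

For a function $U$ and a number $\sigma\ge0$, write

$$D_\sigma U(z)=U(z)-\frac\sigma4\,z^2U''(z).$$

This operator is linear and commutes with rescaling $z$. In view of Lemma 4, we want $U(x)$ to be large subject to $D_\sigma U\le r$ for all $\sigma\in[1,2]$.

Our building blocks are smoothings of $\min\{z,1\}$. For $\mu\ge2$ let

$$B_\mu(z)=\min\{z^\mu,z^{1-\mu}\},\qquad \varphi_\mu(z)=\min\{z,1\}-\frac{B_\mu(z)}{2\mu-1},$$

with $\varphi_\mu(0)=0$. Both one-sided derivatives of $\varphi_\mu$ at 1 equal $(\mu-1)/(2\mu-1)$, and $z^2\varphi_\mu''(z)=-\mu(\mu-1)B_\mu(z)/(2\mu-1)$. So $\varphi_\mu$ is concave and twice continuously differentiable on $(0,\infty)$, and both $\varphi_\mu$ and $\varphi_\mu'$ take values in $[0,1]$. Moreover,

$$D_\sigma\varphi_\mu(z)=\min\{z,1\}+\Big(\frac{\sigma\mu(\mu-1)}4-1\Big)\frac{B_\mu(z)}{2\mu-1}.$$

We use the exponents $2$ and $\nu=(1+\sqrt{17})/2$. Since $\nu(\nu-1)=4$,

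$$D_\sigma\varphi_2(z)\le\min\{z,1\}\ \text{ for }\sigma\le2,\qquad D_\sigma\varphi_\nu(z)\ge\min\{z,1\}\ \text{ for }\sigma\ge1. \tag{3}$$

Put $\tau=1/(2\nu-1)=1/\sqrt{17}$ and $c=(1+\tau)/2$, so that $0.621<c<2/3$. The tangent to $\varphi_\nu$ at 1 gives

$$\varphi_\nu(z)\le(1-c)(1+z). \tag{4}$$

▶ **Lemma 5.** *Given an admissible $r$ and an integer $1\le x\le k$, we can find in polynomial time a function $U$ with the following properties.*

- *(a) $U$ is a sum of at most three terms $\pm A\varphi_\mu(z/z')$, with $\mu\in\{2,\nu\}$, $0\le A\le r(k)$ and $z'\ge1$.*
- *(b) $U(x)\ge c\,\hat r(x)$.*
- *(c) $D_\sigma U\le r$ on $(0,k]$ for $1\le\sigma\le2$.*
- *(d) $D_\sigma U\le r+r(k)/30$ on $(0,k]$ for $0\le\sigma\le1$.*

**Proof.** By (1) and (3), any function $r(j)\varphi_2(z/j)$ with $1\le j\le k$ satisfies (a), (c) and (d). If $\hat r(x)=r(x)$, we take $j=x$, and (b) follows from $\varphi_2(1)=2/3$.

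Otherwise, there are integers $\ell<x<L$ such that $\hat r$ is linear on $[\ell,L]$ and agrees with $r$ at both ends. We can take $\ell\ge1$, because $r(z)\le z\,r(1)$ implies $\hat r(1)=r(1)$. Set

$$u=\frac\ell x,\quad v=\frac xL,\quad \alpha=r(\ell),\quad\beta=v\,r(L),\quad \lambda=\frac{1-v}{1-uv},\quad\kappa=\frac{1-u}{1-uv},\quad\omega=\lambda+\kappa-1 .$$

Here $\alpha>0$, since $r$ is not identically zero. Direct calculation shows that $\lambda,\kappa,\omega\in[0,1]$ and

$$\hat r(x)=\lambda\alpha+\kappa\beta,\qquad \lambda u=1-\kappa,\qquad\kappa v=1-\lambda,\qquad\omega=\kappa(1-v). \tag{5}$$

*Case 1: $\beta\le\alpha/2$.* Take $U(z)=\alpha\varphi_2(z/\ell)$. Only (b) needs proof. By (5),

$$\hat r(x)\le\alpha\Big(\lambda+\frac\kappa2\Big)=\alpha\Big(\frac12+\lambda\Big(1-\frac u2\Big)\Big)\le\frac32\,\alpha\Big(1-\frac u3\Big)=\frac32\,U(x).$$

*Case 2: $\beta>\alpha/2$.* Let $z_0=\alpha L/r(L)$, which lies in $[\ell,L]$ by admissibility. Take

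$$U(z)=\lambda\alpha\,\varphi_2(z/\ell)+\kappa\, r(L)\,\varphi_2(z/L)-\omega\alpha\,\varphi_\nu(z/z_0).$$

Property (a) is immediate. For (b), note that $x/z_0=\beta/\alpha$. By (4) and (5),

$$\begin{aligned}U(x)&\ge\lambda\alpha\Big(1-\frac u3\Big)+\kappa\beta\Big(1-\frac v3\Big)-(1-c)\,\omega(\alpha+\beta)\\&=\alpha\Big(\lambda-\frac{1-\kappa}3-(1-c)\omega\Big)+\beta\Big(\kappa-\frac{1-\lambda}3-(1-c)\omega\Big).\end{aligned}$$

We have $1/3\le1-c$, $(1-\kappa)+\omega=\lambda$ and $(1-\lambda)+\omega=\kappa$. So the right side is at least $c\lambda\alpha+c\kappa\beta=c\,\hat r(x)$.

For (c), let $h_1(z)=\alpha\min\{z/\ell,1\}$ and $h_2(z)=r(L)\min\{z/L,1\}$. Both are at most $r(z)$ by (1). Admissibility gives $\min\{h_1,h_2\}=\alpha\min\{z/z_0,1\}$. For $1\le\sigma\le2$, (3) now yields

$$D_\sigma U\ \le\ \lambda h_1+\kappa h_2-\omega\min\{h_1,h_2\}\ \le\ r. \tag{6}$$

The last inequality holds because at every point the middle expression is a convex combination of $h_1$ and $h_2$.

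For (d), $D_\sigma U$ is affine in $\sigma$, so by (c) it suffices to treat $\sigma=0$. The second inequality of (6) gives

$$U(z)-r(z)\le\omega\alpha\tau B_\nu(z/z_0)-\frac{\kappa\, r(L)}3B_2(z/L).$$

Let $\rho=\alpha/r(L)=z_0/L\le1$. Then $B_2(z/L)\ge\rho^2B_2(z/z_0)$ and $B_\nu\le B_2\le1$. Also $v=\rho\beta/\alpha>\rho/2$, so $\omega\le\kappa(1-\rho/2)$. Maximizing the resulting quadratic in $\rho$, we obtain

$$U(z)-r(z)\le\kappa\, r(L)\,B_2(z/z_0)\Big(\tau\rho-\Big(\frac\tau2+\frac13\Big)\rho^2\Big)\le\frac{\tau^2}{2\tau+4/3}\,r(L)<\frac{r(k)}{30}.\qquad◀$$

We will also need some regularity. Property (a) implies $U(0)=0$ and $|U|,|U'|\le3r(k)$. For both exponents, $\varphi_\mu''$ is continuous and $|z^3\varphi_\mu'''(z)|\le4$ for $z\ne1$. Taylor's theorem therefore gives, for $z>0$ and $|y|\le1/2$,

$$\big|U(z+yz)+U(z-yz)-2U(z)-y^2z^2U''(z)\big|\le32\,|y|^3\,r(k). \tag{7}$$

### 4.3 The Local Search

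For each arc with $x_a\ge1$, let $U_a$ be the function that Lemma 5 gives for $r_a$ and $x_a$. The other arcs never receive flow during the search, and for them we set $U_a=0$. Define

$$\Phi(f)=\sum_aU_a(f_a),\qquad \eta=\frac1{10^4m^3},\qquad\delta=\eta^3R_0,\qquad M=\frac{3m}{\eta^3}.$$

Start with $f=x$ and repeat the following steps.

1. Compute the exchange moves of $f$, and form all candidates $f\pm\eta g^\pi$.
2. Round each candidate to multiples of $1/M$ by Observation 2. Estimate the gain in $\Phi$ of each rounded candidate to within $\delta$.
3. If some estimate is at least $2\delta$, replace $f$ by that rounded candidate. Otherwise stop.

▶ **Lemma 6.** *The search stops in polynomial time, at a flow $f$ with $R(f)+R_0/29\ge c\hat R$.*

**Proof.** Each replacement increases $\Phi$ by at least $\delta$, and $|\Phi|\le3mR_0$. So there are at most $6m/\eta^3$ replacements. Each iteration takes polynomial time, because $f$ stays on a grid of polynomial size and $\varphi_\nu$ is needed only to inverse polynomial accuracy. By Lemma 5(b), the final flow has $\Phi(f)\ge\Phi(x)\ge c\hat R$.

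Rounding changes $\Phi$ by at most $3mR_0/M=\delta$. When the search stops, we therefore have $\Phi(f\pm\eta g^\pi)\le\Phi(f)+4\delta$ for every $\pi$ and both signs. We add the two inequalities, apply (7) and divide by $\eta^2$. With sums taken over the arcs with $f_a>0$, this gives

$$\sum_a(y^\pi_a)^2f_a^2\,U_a''(f_a)\le(8+32m)\,\eta R_0\le40m\eta R_0 .$$

Multiply by the weights of Lemma 4, whose total is at most $m^2$, and sum over $\pi$:

$$\frac14\sum_a\sigma_af_a^2\,U_a''(f_a)\le10m^3\eta R_0=\frac{R_0}{1000}.$$

Now use Lemma 5(c) on the arcs with $\sigma_a\ge1$ and Lemma 5(d) on the others. The latter lie on one route, so their values $r_a(k)$ sum to at most $R_0$. Hence

$$R(f)+\frac{R_0}{30}\ \ge\ \sum_aD_{\sigma_a}U_a(f_a)\ \ge\ \Phi(f)-\frac{R_0}{1000}\ \ge\ c\hat R-\frac{R_0}{1000}.$$

Finally, $1/30+1/1000<1/29$. ◀

We round $f$ to an integral flow without losing revenue, and output the better of this flow and the best single-route solution. By Lemma 6,

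$$\max\{R(f),R_0\}\ \ge\ \frac{29}{30}\,c\,\hat R\ \ge\ \frac35\,\hat R .$$

This proves our main result.

▶ **Theorem 7.** *A deterministic polynomial-time algorithm finds a solution to FLOW PRICING with revenue at least $\frac35\hat R$. In particular, TRANSPORTATION NETWORK PRICING with dynamic demands, time-dependent prices and freely chosen starting locations has a $5/3$-approximation that runs in time polynomial in $k$, $T$ and the input size.*

Only acyclicity and admissibility were used. The theorem therefore also covers asymmetric or time-dependent travel times, a depot shared by the whole fleet, and identical vehicles that carry several passengers of the same departure.

## 5 Hardness with Time-Dependent Prices

▶ **Theorem 8.** *TRANSPORTATION NETWORK PRICING with dynamic demands is APX-hard, even when $T=3$ and all lengths are symmetric and belong to $\{1,2\}$.*

**Proof.** We reduce from maximum independent set in cubic graphs, which is APX-hard [2]. Take a cubic graph with $N$ vertices and independence number $I\ge N/4$. Call its vertices and edges *items*, and let $k=5N/2$ be their number. The items *of* a vertex are the vertex itself and its three edges.

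For each item, create an early trip with one passenger of value 1 at time 0. For each vertex, create a late trip with passengers of values $3,1,1,1$ at time 2. These trips have length 1 and disjoint endpoints. The end of an early trip is at distance 1 from the start of a late trip exactly when its item is an item of that vertex. All other distances between distinct locations are 2. A late trip earns 3 with one to three vehicles, and 4 with more.

We claim that the optimum is $k+3N+I$. To attain it, serve every early trip. Then send the vehicle of each vertex to that vertex, and the vehicle of each edge to its endpoint in a maximum independent set, if it has one.

Conversely, suppose that $k-j$ early passengers are served, and consider the vertices whose late trips earn 4. Those that receive only vehicles which carried early passengers use all four of their items, so they form an independent set. There are at most $j$ others. The revenue is thus at most $(k-j)+3N+I+j$. Since $k+3N\le22I$, the reduction preserves a constant gap. ◀

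## 6 Flat Fares

We now require that all departures of a trip $e$ have the same price $q_e$. The rest of the model is unchanged.

▶ **Theorem 9.** *With dynamic demands and flat fares, there is a polynomial-time $(1+\ln(kT))$-approximation, which is $O(\log n)$ for polynomially bounded $k$ and $T$. For some constant $c_0>0$, there is no polynomial-time $(c_0\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Approximation within any constant is NP-hard. Both lower bounds hold for $k=1$, $T=n^{O(1)}$ and symmetric lengths obeying the triangle inequality.*

For the upper bound, try each passenger value as the common price of all trips. With prices fixed, revenue is concave in supply, so minimum cost flow finds the best routes. Suppose that an optimal solution serves passengers of values $v_1\ge\dots\ge v_s$, where $s\le kT$. Its routes earn at least $jv_j$ at the common price $v_j$. Its own revenue is at most $\sum_jv_j\le(1+\ln(kT))\max_jjv_j$. The remainder of this section proves the lower bounds.

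### 6.1 Construction of the Instance

Consider a 3CNF formula with three distinct variables in every clause, and the following game with parameter $\ell$. A verifier picks a uniformly random $\ell$-tuple $C$ of clauses and a uniformly random $i\in\{1,2,3\}^\ell$. These select an $\ell$-tuple $X=X(C,i)$ of variables, one from each clause. The first prover sees $C$ and returns an *answer* $a$, which specifies one of the seven satisfying assignments of each clause. The second prover sees $X$ and returns $\ell$ bits. The provers win if these bits equal $a|_i$, the values that $a$ gives to the selected variables.

We use the following consequence of the PCP theorem [3] and parallel repetition [19]; see [11, Section 2]. There is a constant $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas for which, for every $\ell$, the provers win with probability at most $2^{-\varepsilon_0\ell}$. We call the latter *no-instances*. After adding unused variables, the formula has $N$ variables and at most $N$ clauses.

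**Parameters.** Fix an integer $\Lambda\ge1$ with $7e\Lambda\le2^{\varepsilon_0\Lambda-1}$, where $e$ is Euler's number. For an integer $b\ge1$ to be chosen later, put

$$J=2^b,\qquad d=12b,\qquad\ell=\Lambda d,\qquad Q=7^\ell,\qquad\Delta=2\cdot12^\ell\,2^J.$$

Let $\mathcal H$ be a family of $4^\ell$ functions $\{0,1\}^\ell\to\{0,\dots,J-1\}$ whose values at any two distinct points are independent and uniform. Affine maps over $\mathrm{GF}(2^\ell)$, truncated to $b$ bits, form such a family.

**Network.** There are $Q$ *cities*. Each city has a trip $(X,h)$, with its own two endpoints, for every $\ell$-tuple $X$ of variables and every $h\in\mathcal H$. Lengths are 1 within a city and $\Delta$ between cities.

**Itineraries.** A *batch of level $j$* on a trip consists of $2^j$ passengers of value $2^{J-j}$. The *itinerary* $(C,a)$ contains, for each $i\in\{1,2,3\}^\ell$ and $h\in\mathcal H$, a batch of level $h(a|_i)$ on the trip $(X(C,i),h)$. Its passengers have total value $12^\ell2^J$, which we take as the unit of revenue. They appear one at a time, two time units apart. One vehicle can thus serve all of them within time $\Delta$.

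**Days.** Identify both the cities and the answers to each $C$ with $\mathbb Z_Q$. The horizon consists of one *day* of length $2\Delta$ for each pair $(C,s)$ with $s\in\mathbb Z_Q$. At the beginning of day $(C,s)$, city $\gamma$ starts the itinerary $(C,\gamma+s)$. Each city therefore offers each itinerary exactly once.

The single vehicle can serve passengers in at most one city per day. It has time to complete any one itinerary and then reach any city for the next day.

▶ **Lemma 10.** *If the formula is satisfiable, some solution earns 1 on every day.*

**Proof.** Let $\chi$ be a satisfying assignment. In every city, price the trip $(X,h)$ at $2^{J-h(\chi(X))}$. On day $(C,s)$, go to the city that offers the answer induced by $\chi$. Every passenger there pays her full value. ◀

### 6.2 Soundness

Fix a no-instance, one city, and arbitrary prices $q_{X,h}$ in that city. At price $q$, a batch of level $j$ pays at most the following fraction of its value:

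$$\psi(q,j)=\begin{cases}q\,2^{j-J}&\text{if }q\le2^{J-j},\\0&\text{otherwise.}\end{cases}$$

For fixed $q$, the nonzero terms are at most 1 and form a geometric progression with ratio 2. So $\sum_j\psi(q,j)^2\le\sum_j\psi(q,j)\le2$. Define the lists

$$\mathcal L_X=\big\{y\in\{0,1\}^\ell:\ \mathbb E_h\,\psi(q_{X,h},h(y))\ge3/J\big\}.$$

▷ **Claim 11.** $|\mathcal L_X|\le2J^2$ for every $X$.

**Proof.** Give functions of $(h,j)$ the inner product $\langle F,G\rangle=\mathbb E_h\sum_jF(h,j)G(h,j)$. By pairwise independence, the functions $F_y(h,j)=\mathbf 1[h(y)=j]-1/J$ are orthogonal and have norm at most 1. The function $G(h,j)=\psi(q_{X,h},j)$ has squared norm at most 2. For $y\in\mathcal L_X$ we have $\langle G,F_y\rangle\ge3/J-2/J=1/J$. Bessel's inequality gives $|\mathcal L_X|/J^2\le2$. ◁

Call an answer $a$ to $C$ *good* if $\Pr_i[a|_i\in\mathcal L_{X(C,i)}]\ge1/J$. The itinerary of an answer that is not good pays at most $3/J+1/J=4/J$.

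Different cities may use different prices. It is therefore not enough to show that few tuples have a good answer. We must also bound how many good answers there are.

▶ **Lemma 12.** *For a uniformly random $C$, the expected number of good answers is at most $1/J$.*

**Proof.** Let the first prover return a good answer whenever one exists, and let the second return a random element of $\mathcal L_X$ whenever this list is nonempty. If $C$ has a good answer, they win with probability at least $1/(2J^3)$, by Claim 11. Hence at most a $2J^32^{-\varepsilon_0\ell}$ fraction of the tuples $C$ have a good answer.

Now fix $C$. Let $W$ be a maximal set of good answers that pairwise differ in at least $d$ of their $\ell$ coordinates. For distinct $a,a'\in W$,

$$\Pr_i\big[a|_i=a'|_i\big]\le(2/3)^d\le J^{-6}\le\frac1{4J^4}.$$

Let $Y$ count the answers $a\in W$ with $a|_i\in\mathcal L_{X(C,i)}$, so that $\mathbb E_iY\ge|W|/J$. By Cauchy–Schwarz and Claim 11, at least $Y^2/(2J^2)$ ordered pairs $(a,a')\in W^2$ satisfy $a|_i=a'|_i$. Taking expectations,

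$$\frac{|W|^2}{2J^4}\le|W|+\frac{|W|^2}{4J^4},$$

and so $|W|\le4J^4$. By maximality, every good answer differs from some member of $W$ in fewer than $d$ coordinates. Thus $C$ has at most $4J^4\binom\ell d7^d\le4J^4(7e\Lambda)^d$ good answers. The expected number is therefore at most

$$8J^7\big(7e\Lambda\,2^{-\varepsilon_0\Lambda}\big)^d\le8J^72^{-d}=8J^{-5}\le1/J.\qquad◀$$

**Proof of the lower bounds in Theorem 9.** Let $K$ be the number of tuples $C$, so that there are $KQ$ days. In a no-instance, Lemma 12 shows that each city offers an answer that is good for its own prices on at most $K/J$ days. Summing over the $Q$ cities, at most a $1/J$ fraction of the days offer a good answer anywhere. The vehicle earns at most 1 on those days and at most $4/J$ on the others. Its average daily revenue is at most $5/J$. Together with Lemma 10, this gives a gap of $J/5$.

The instance has $n=2(28N)^\ell$ locations and horizon $T\le4\cdot2^J(84N)^\ell$. For constant $J$ the reduction takes polynomial time, so approximation within any constant is NP-hard.

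Finally, let $J$ be the least power of two that is at least $\log N\log\log N$. Then $\ell=\Theta(\log\log N)$ and $\log n=\Theta(J)$. Hence $T=n^{O(1)}$, the gap is $\Omega(\log n)$, and the instance can be built in time $N^{O(\log\log N)}$. For a small enough $c_0$, a polynomial-time $(c_0\log n)$-approximation would distinguish the two cases in time $N^{O(\log\log N)}$. ◀
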